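\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\def\T{\top}
\def\mbX{\mathbf{X}}
\def\mbY{\mathbf{Y}}

\title{Energy Dissipation Simplifies the Linearization Bounds\\ for Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning is often analyzed by replacing a pretrained model with its linearization. Rahimi Afzal, Esmaeilbeig, Soltanalian and Ohannessian bounded the error of this replacement when training carries an $\ell_2$ penalty toward the pretrained parameters. We give a short proof of their main bound, with the same hypotheses, constants and time range. It uses the decrease of the penalized objective and two applications of the product rule, and it needs neither selective regularization nor differential inequalities. For their final bound, which is linear in time, we give a separate geometric proof: the outputs of the two models lie in one small ball. That proof uses no kernel and no Lipschitz condition on the Jacobian, and it gives a strictly stronger estimate.
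\end{abstract}

\section{Introduction}

Large language models are adapted to new tasks by training some of their parameters from a pretrained starting point. If these parameters move little, the model should behave like its first-order expansion, whose training is governed by the neural tangent kernel (NTK) of Jacot et al.~\cite{jacot}. Malladi et al.~\cite{malladi} developed this view for language models. A standard way to keep the movement small is to penalize the distance to the pretrained parameters~\cite{li}.

Rahimi Afzal et al.~\cite{source} quantify the linearization error under this penalty. Their main result is Theorem~3 of~\cite{source}, and their Theorem~4 supplies its time range and a linear-in-time form. Their proof, the only one we know, has three stages. It first finds a sign condition under which the training error decreases, and introduces a rule that switches the penalty off when the condition fails. It then derives and solves a differential inequality for the norm of the parameter displacement. Finally, it does the same for the distance between the two outputs.

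This plan goes back to Chizat et al.~\cite[Theorem~2.3]{chizat}, who treat training without a penalty. Boix-Adser\`a and Littwin~\cite{boix} sharpened that result for long times. With a penalty, Calvo-Ordo\~nez et al.~\cite{calvo} and Plenk et al.~\cite{plenk} obtain bounds that are uniform in time. Their theorems, however, concern sufficiently wide, randomly initialized networks, and do not give the explicit bound of~\cite{source}.

Our tools are classical and have been used in this literature. Bounding the loss by the penalized objective appears in~\cite{plenk}. Comparing residuals by variation of constants is, without a penalty, the damped deviations lemma of Bowman and Mont\'ufar~\cite{bowman}. The one-line estimate for the change of the kernel is that of~\cite{chizat,source}. The Cauchy--Schwarz bound on displacement is stated in~\cite{boix}, where it is traced to~\cite{chizat}. We have not seen it used to place both outputs in a common ball. Our contributions are the following.
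\begin{itemize}
\item We prove the main bound of~\cite{source} without its first stage, because the training error never has to be monotone. Each of the other two stages becomes a single exact identity.
\item We prove the linear-in-time bound of~\cite{source} by completing a square, without comparing the two dynamics at all. The term involving the smoothness of the Jacobian disappears.
\end{itemize}
We fix the setting in \S\ref{sec:formulation}, state the results in \S\ref{sec:results}, and conclude in \S\ref{sec:conclusion}. Appendices~\ref{app:1}--\ref{app:3} contain the complete proofs, which use no cited result. Appendix~\ref{app:discussion} comments on the statements and is not needed for the proofs.

\section{Problem Formulation}\label{sec:formulation}

Let $F(\theta)=f_\theta(\mbX)\in\mathbb{R}^n$ collect the outputs of a continuously differentiable model on the training inputs. Let $\mbY\in\mathbb{R}^n$ be the labels and $\theta_0$ the pretrained parameters. Norms are Euclidean for vectors and spectral for matrices. As in~\cite{source}, on the closed ball $B$ of radius $r>0$ about $\theta_0$, the map $F$ and its Jacobian $\nabla F$ are Lipschitz. We abbreviate
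\[
L=\mathrm{Lip}(f),\qquad M=\mathrm{Lip}(\nabla f),\qquad R=\|F(\theta_0)-\mbY\|.
\]
In particular, $\|\nabla F\|\le L$ on $B$. We take $L,R>0$, since otherwise nothing moves.

For a constant $\lambda>0$, regularized fine-tuning is the gradient flow $\dot\theta_t=-\nabla E(\theta_t)$, started at $\theta_0$, of the energy
\[
E(\theta)=\|F(\theta)-\mbY\|^2+\frac{\lambda}{2}\|\theta-\theta_0\|^2 .
\]
In terms of the displacement $u_t=\theta_t-\theta_0$, the residual $\rho_t=F(\theta_t)-\mbY$ and the Jacobian $J_t=\nabla F(\theta_t)$, the flow reads
\begin{equation}\label{eq:flow}
\dot u_t=-2J_t^\T\rho_t-\lambda u_t,\qquad \dot\rho_t=J_t\dot u_t .
\end{equation}
The linearized model $\bar F(\theta)=F(\theta_0)+J_0(\theta-\theta_0)$ follows the gradient flow $\bar\theta_t$ of $\|\bar F(\theta)-\mbY\|^2$, also started at $\theta_0$. Its residual solves $\dot{\bar\rho}_t=-2K\bar\rho_t$, where $K=J_0J_0^\T$ is the NTK matrix. Thus $\bar\rho_t=e^{-2tK}\rho_0$. These are the two flows compared in~\cite[Appendix~D]{source}, and the quantity to bound is
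\[
\Delta(t)=\|F(\theta_t)-\bar F(\bar\theta_t)\|=\|\rho_t-\bar\rho_t\|.
\]
Call a time $t\ge0$ \emph{admissible} if $\theta_s\in B$ for all $s\le t$. The hypotheses say nothing outside $B$, so the bounds concern admissible times, as they do in~\cite[Appendix~E]{source}.

\section{Decreasing Energy Keeps the Two Models Close}\label{sec:results}

Theorem~\ref{thm:1} bounds the movement of the parameters and gives a range of admissible times. Theorem~\ref{thm:2} is the main bound, Theorem~3 of~\cite{source}. Theorem~\ref{thm:3} strengthens Theorem~4 of~\cite{source}.

\begin{theorem}\label{thm:1}
At every admissible time $t$,
\begin{equation}\label{eq:move}
\|\rho_t\|\le R\qquad\text{and}\qquad \|u_t\|\le \frac{2LR}{\lambda}\bigl(1-e^{-\lambda t}\bigr).
\end{equation}
Set $\lambda_\circ=2LR/r$. All times are admissible if $\lambda\ge\lambda_\circ$, and all $t\le\frac1\lambda\ln\frac{1}{1-\lambda/\lambda_\circ}$ are admissible if $\lambda<\lambda_\circ$.
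\end{theorem}
\begin{proof}
See Appendix~\ref{app:1}.
\end{proof}

The first inequality is all that we need to know about the training error. It holds because $E$ decreases and the penalty starts at zero.

\begin{theorem}\label{thm:2}
At every admissible time $t$,
\begin{equation}\label{eq:main}
\Delta(t)\le b\left(t-\frac{1-e^{-\lambda t}}{\lambda}\right),\qquad\text{where}\quad b=2L^2R\left(\frac{4MR}{\lambda}+1\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:2}.
\end{proof}

The idea is to fine-tune until time $s$ and then let the frozen kernel act on the residual until time $t$. As $s$ runs from $0$ to $t$, the result travels from $\bar\rho_t$ to $\rho_t$. The right side of~\eqref{eq:main} bounds the length of this path.

Theorem~4 of~\cite{source} states that $\Delta(t)\le bt$ in the time ranges of Theorem~\ref{thm:1}, and that $\Delta(t)\le2LR(2rM+L)t$ when $\lambda\ge\lambda_\circ$.\footnote{The last display of that theorem prints $\widetilde R(\theta_0)$ for the factor $R$. We follow its derivation in~\cite[Appendix~E]{source}, where the factor is the norm of the initial residual. It cannot be the squared norm; see Appendix~\ref{app:discussion}.} Both follow at once from~\eqref{eq:main}, since $\lambda\ge\lambda_\circ$ gives $4MR/\lambda\le2rM/L$. Both also follow from the next estimate, whose proof does not use Theorem~\ref{thm:2}.

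\begin{theorem}\label{thm:3}
At every admissible time $t$, and hence throughout the ranges of Theorem~\ref{thm:1},
\begin{equation}\label{eq:ball}
\Delta(t)\le\frac{2L^2R\,t}{1+L^2t}.
\end{equation}
This holds even if $\nabla F$ is not Lipschitz.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:3}.
\end{proof}

Intuitively, a Lipschitz model can move its output only by spending energy, so it must approach the labels in order to move at all. This confines the output to a ball that depends on the model only through $L$ and the initial output. The right side of~\eqref{eq:ball} is the diameter of that ball.

\section{Conclusion and Limitations}\label{sec:conclusion}

The main linearization bound of~\cite{source} follows from the decrease of the energy and two identities. Its linear-in-time form needs less, since the ball argument applies to any two $L$-Lipschitz models with the same initial output. Like the original results, ours concern gradient flow, the squared loss and the training inputs. We do not treat stochastic optimizers, or the separate spectral results of~\cite{source} on layer selection.

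\appendix

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

A gradient flow does not increase its objective, so $\|\rho_s\|^2\le E(\theta_s)\le E(\theta_0)=R^2$. By~\eqref{eq:flow},
\[
\frac{d}{ds}\bigl(e^{\lambda s}u_s\bigr)=-2e^{\lambda s}J_s^\T\rho_s .
\]
For $s\le t$ the right side has norm at most $2LRe^{\lambda s}$. Integrating from $u_0=0$ gives~\eqref{eq:move}.

If $\theta_t$ first meets the boundary of $B$ at time $\tau$, then~\eqref{eq:move} with $\|u_\tau\|=r$ reads $e^{-\lambda\tau}\le1-\lambda/\lambda_\circ$. This is impossible when $\lambda\ge\lambda_\circ$, and otherwise forces $\tau\ge\frac1\lambda\ln\frac1{1-\lambda/\lambda_\circ}$. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

The path $p(s)=e^{-2(t-s)K}\rho_s$ joins $p(0)=\bar\rho_t$ to $p(t)=\rho_t$. By~\eqref{eq:flow},
\begin{equation}\label{eq:path}
p'(s)=e^{-2(t-s)K}\Bigl[\,2\bigl(K-J_sJ_s^\T\bigr)\rho_s-\lambda J_su_s\Bigr].
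\end{equation}
The exponential has norm at most $1$, because $K=J_0J_0^\T$ is positive semidefinite. The matrix $K-J_sJ_s^\T=(J_0-J_s)J_0^\T+J_s(J_0-J_s)^\T$ has norm at most $2LM\|u_s\|$. Hence, by~\eqref{eq:move},
\[
\|p'(s)\|\le(4LMR+\lambda L)\,\|u_s\|\le b\bigl(1-e^{-\lambda s}\bigr).
\]
Integrating over $[0,t]$ gives~\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

Put $a=L^2t$. The Lipschitz bound on $F$, Cauchy--Schwarz, and $\frac{d}{ds}E(\theta_s)=-\|\dot u_s\|^2$ give
\[
\|\rho_t-\rho_0\|^2\le L^2\|u_t\|^2\le a\int_0^t\|\dot u_s\|^2\,ds=a\bigl(E(\theta_0)-E(\theta_t)\bigr)\le a\bigl(R^2-\|\rho_t\|^2\bigr).
\]
Since $\|\rho_0\|=R$, completing the square turns this into
\[
\Bigl\|\rho_t-\frac{\rho_0}{1+a}\Bigr\|\le\frac{aR}{1+a}.
\]
The same computation applies to $\bar\rho_t$, because $\bar F$ is $L$-Lipschitz everywhere, has the same initial residual, and follows the gradient flow of its own energy (with zero penalty). Both residuals therefore lie in one ball of diameter $2aR/(1+a)$, which is~\eqref{eq:ball}. Neither this argument nor Appendix~\ref{app:1} uses $M$. \qed

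\section{Discussion of the Statements and Assumptions}\label{app:discussion}

The examples below have one parameter, one output, and $\theta_0=0$.

\begin{itemize}
\item \textbf{The constant $b$ is optimal in~\eqref{eq:main}.} Take $F(\theta)=L\theta-\frac M2\theta|\theta|$, $\mbY=R$ and $Mr\le L$. Then $u_s=2LRs+O(s^2)$ and $\rho_s=-R+O(s)$, so~\eqref{eq:path} gives $p'(s)=-\lambda bs+O(s^2)$. Both sides of~\eqref{eq:main} equal $\lambda bt^2/2+O(t^3)$.

\item \textbf{Norm vs.\ squared norm.} Take $F(\theta)=\theta$, $\lambda=r=1$ and $\mbY=R\le\frac12$, so that $\lambda\ge\lambda_\circ$. Then $\Delta(t)=2R\int_0^t(e^{-2s}-e^{-3s})\,ds$. No bound proportional to $R^2$ can hold as $R\to0$.

\item \textbf{Constant vs.\ selective regularization.} Theorems~3 and~4 of~\cite{source} are given for constant $\lambda$. Their proofs invoke monotonicity of the training error, which is shown there for $\lambda>0$ only when $\langle J_t^\T\rho_t,u_t\rangle\ge0$. This inner product equals $-2t\|J_0^\T\rho_0\|^2+o(t)$, so the condition fails at the start of every nonstationary run. The first line of Appendix~\ref{app:1} closes this gap.

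One cannot close it by switching the penalty off whenever the inner product is negative. Take $r=0.1$, $\mbY=1$ and $F(\theta)=\theta+100(\theta-r)_+^2$, so that $L=R=1$, $M=0$ and $b=2$. Along the unpenalized flow the inner product is negative for all $t>0$, so this flow obeys the selective rule for every $\lambda$. Its output solves $\dot y=2\bigl(1+400(y-r)_+\bigr)(1-y)$. It reaches $r$ at time $\frac12\ln\frac{10}9<0.06$, and $\frac12$ within a further $\frac1{400}\ln161<0.02$. At $t=0.1$ the linearized output is below $0.2$, so $\Delta(t)>0.3>bt$, even for $\lambda\ge\lambda_\circ$.

\item \textbf{Penalized vs.\ unpenalized linear model.} The results remain true if $\bar F$ is also trained with the penalty $\frac\lambda2\|\theta-\theta_0\|^2$. Appendices~\ref{app:1} and~\ref{app:3} apply as they stand. For Theorem~\ref{thm:2}, the difference $\delta_s=\rho_s-\bar\rho_s$ now satisfies
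\[
\dot\delta_s+(2K+\lambda I)\delta_s=2\bigl(K-J_sJ_s^\T\bigr)\rho_s+\lambda(\rho_s-\rho_0-J_su_s).
\]
Put $\varphi(s)=(1-e^{-\lambda s})/\lambda$, $\Phi(s)=\int_0^s\varphi$ and $c=2L^2MR^2$. The last bracket is a Taylor remainder of norm at most $M\|u_s\|^2/2$. By~\eqref{eq:move}, the right side thus has norm at most $c(4\varphi+\lambda\varphi^2)$. This is at most $4c(\Phi'+\lambda\Phi)$, since $\varphi'\le1$ gives $\varphi^2\le2\Phi$. Hence
\[
\|\delta_t\|\le4c\int_0^te^{-\lambda(t-s)}\bigl(\Phi'(s)+\lambda\Phi(s)\bigr)\,ds=4c\,\Phi(t)=\frac{8L^2MR^2}{\lambda}\bigl(t-\varphi(t)\bigr),
\]
which is~\eqref{eq:main} without the term $+1$ in $b$.
\end{itemize}

\end{document}
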